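# Exact and Minimax Optimal Tests of the Markov Property in Piecewise-Deterministic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating the jump rate of a piecewise-deterministic Markov process (PDMP) presupposes that this rate is a function of the current state. In cell biology, this is the very point in dispute. We show that, for one-dimensional processes with increasing flow and downward jumps, the Markov hypothesis can be tested exactly from a single trajectory. The reason is structural: given its unordered set of jumps, the trajectory is encoded by independent uniform variables. Resampling these variables yields a test with three properties. It has the prescribed level for every sample size, jump rate and transition kernel. It is consistent against every stationary ergodic alternative whose pre-jump locations have a density. It detects a dependence of smoothness $s$ on the last post-jump location at the rate $(\sqrt{\log\log n}/n)^{s/(2s+1)}$, for all $s>0$ at once. This adaptive rate is optimal, even when the null hypothesis is reduced to the TCP model. In dimension two or more, no non-trivial test has the same validity.

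**Keywords**

Piecewise-deterministic Markov process; Growth-fragmentation model; Jump rate; Markov property; Permutation test; Minimax separation rate

## 1 Introduction

### 1.1 Piecewise-deterministic Markov processes

A PDMP [Da84] follows a flow $\Phi$, jumps at a rate $\lambda$, and lands according to a kernel $Q$. We work in the setting of Azaïs and Denis [AD25]. The state space is $\mathbb R_+$, the flow has speed $\Delta(x)=\partial_t\Phi(0|x)>0$, and $Q([0,y)|y)=1$.

Let $Z_0$ be the initial state, and let $Z_i^-$ and $Z_i$ be the locations just before and just after the $i$-th jump. We call $J_i=(Z_i^-,Z_i)$ a *jump* and $Y_i=(Z_{i-1},Z_i^-)$ a *segment*. With $\mathcal F_i=\sigma(Z_0,J_1,\dots,J_i)$ and $\ell=\lambda/\Delta$, the dynamics read

$$
\mathbb P\big(J_i\in(dy,dz)\,\big|\,\mathcal F_{i-1}\big)=\mathbf 1_{\{y>Z_{i-1}\}}\,\ell(y)\exp\Big(-\int_{Z_{i-1}}^y\ell(u)\,du\Big)\,dy\,Q(dz|y).\tag{1}
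$$

A sequence $Z_0,J_1,J_2,\dots$ is *admissible* if $Z_{i-1}<Z_i^-$ and $Z_i<Z_i^-$ for all $i\ge1$. We observe the first $n$ jumps of an admissible sequence and wish to test

$$
H_0:\quad\text{(1) holds for some measurable }\ell:\mathbb R_+\to\mathbb R_+\text{ and some kernel }Q.
$$

No regularity, stationarity or recurrence is included in $H_0$.

### 1.2 Two examples: the TCP model and cell division

The TCP model has $\Phi(t|x)=x+t$, $\lambda(x)=x$ and $Q(\cdot|y)=\delta_{\kappa y}$, with $0<\kappa<1$. It satisfies $H_0$.

Along a bacterial lineage, $Z_{i-1}$ and $Z_i^-$ are the sizes of a cell at birth and at division. Here $H_0$ says that size alone triggers division. The competing explanations involve the age of the cell or the size added since birth [R+14, T+15]. Both are instances of

$$
\mathbb P\big(J_i\in(dy,dz)\,\big|\,\mathcal F_{i-1}\big)=\mathbf 1_{\{y>Z_{i-1}\}}\,r(Z_{i-1},y)\,G(Z_{i-1},y)\,dy\,Q(dz|y),\tag{2}
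$$

where $G(\xi,y)=\exp(-\int_\xi^y r(\xi,u)\,du)$. For instance, the adder model has $r(\xi,y)=B(y-\xi)$.

### 1.3 Goal: testing that the jump rate depends on the state only

Suppose that (2) is stationary. Let $\mu$ and $\mu^-$ be the laws of $Z_0$ and $Z_1^-$, and put $D(x)=\mathbb P(Z_0\le x<Z_1^-)$. Azaïs and Denis compare two ways of recovering the jump rate. Up to the factor $\Delta(x)$, their estimator $\widehat\lambda^\spadesuit$ targets $r(\xi,x)$ at one chosen $\xi$. Their estimator $\widehat\lambda^\diamondsuit$, and its variant $\widehat\lambda^\clubsuit$, target the average

$$
\frac{\mu^-(x)}{D(x)}=\frac{\int_0^x r(\xi,x)G(\xi,x)\,\mu(d\xi)}{\int_0^x G(\xi,x)\,\mu(d\xi)}.
$$

The two targets coincide under $H_0$. On *Escherichia coli* data, however, the two estimates differ [AD25, Section 4.3]. Is such a difference estimation error, or is the model wrong? We construct a test that answers this question, and we determine how small a difference can be detected.

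### 1.4 A commented state of the art

**Jump rate estimation.** The methods of [F13, AM16, K16, KS21, AD25] all assume the Markov property. Krell and Schmisser [KS21] attain the minimax rate $n^{-s/(2s+1)}$ up to a logarithmic factor. The survey of Doumic and Hoffmann [DH21] lists the design and analysis of tests for division models among its open questions.

**Finite Markov chains.** Given its initial state and transition counts, a finite chain is uniform over the compatible paths. This underlies Whittle's formula [W55], the de Finetti theorem of Diaconis and Freedman [DF80], and the exact tests of [BM13, PH14]. It relies on repeated visits to the same state, whereas the pre-jump locations of a PDMP never repeat.

**Truncated data.** For independent pairs with $\xi<x$, the absence of $\xi$ from $r(\xi,x)$ is called quasi-independence. Conditional tests go back to Tsai [T90] and to Efron and Petrosian [EP92]. Weighted log-rank and kernel tests appear in [EW10, FXDG20]. The segments of one trajectory are not independent, and a permutation of Tsai's type generally breaks the trajectory into several pieces.

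**Conditional independence.** In continuous state spaces, conditional independence cannot be tested without restricting the null hypothesis [SP20]. Accordingly, the tests of the Markov property in [AFJ10] and of local independence in [CPH23] have an asymptotic level under regularity conditions. Minimax optimal permutation tests are known for independent samples [BKS21, KBW22].

We know of no earlier test of $H_0$ with finite-sample validity, and of no earlier separation rate for it.

### 1.5 Rearrangements of a trajectory

Let $N$ be the largest $i\le n$ such that $Z_i^->Z_0$. A *rearrangement* of the data is an admissible sequence obtained by permuting $J_1,\dots,J_{N-1}$, the other terms staying in place. Rearranging does not change $N$. We write $\mathbb P^*$ for the uniform law on rearrangements. For a statistic $T$, let $T^*$ be its value on a random rearrangement, and put

$$
\mathrm{pv}(T)=\mathbb P^*(T^*\ge T).
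$$

It is convenient to close the trajectory. Replace $J_N$ by $(Z_N^-,Z_0)$, discard the later jumps, and read the indices modulo $N$. We call the result the *loop*. Its segments are $Y_1,\dots,Y_N$.

When the pre-jump locations are distinct, relabel the jumps of the loop as $(y_j,z_j)$, with $y_1<\dots<y_N$. For $j<N$, let

$$
A_j=\{i:\ z_i<y_j<y_i\}
$$

be the set of jumps that pass over $y_j$. Let $a(j)$ be the first label larger than $j$ met when going backwards from $j$ around the loop. Thus $a(j)$ is the most recent jump that started higher than jump $j$.

### 1.6 Contribution

Theorem 2.1 shows that, under $H_0$ and given the unordered jumps, the $a(j)$ are independent and uniform on the $A_j$. This yields exact tests. Theorem 2.2 shows that one such test detects every stationary ergodic violation of $H_0$. Theorems 2.3 and 3.1 show that it is also minimax optimal against the alternatives (2).

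Section 4 draws consequences for the estimators and the validation procedure of [AD25], and shows that the phenomenon is specific to dimension one. The proofs of the four theorems are in Appendix A.

## 2 Exactness, consistency and separation rate

### 2.1 The test

The test combines two statistics.

**A statistic for arbitrary memory.** Enumerate by $\nu\ge1$ the quadruples $(x,p,B,B')$, where $x\ge0$ is rational, $p\ge1$ is an integer, and $B\subset\mathbb R^{2p}$ and $B'\subset\mathbb R^2$ are open boxes with rational corners. In the loop, let $I_x=\{i\le N:Z_{i-1}\le x<Z_i^-\}$ index the segments that cross $x$. Put

$$
F_i=\mathbf 1_B(J_{i-1},\dots,J_{i-p}),\qquad F_i'=\mathbf 1_{B'}(J_i).
$$

Let $T_{n,\nu}$ be the absolute value of the empirical covariance of $(F_i,F_i')_{i\in I_x}$, and $0$ if $I_x$ is empty. Set $T_n=\sum_{\nu\le n}2^{-\nu}T_{n,\nu}$.

**A statistic for the alternatives (2).** Fix intervals $U=[u_0,u_1]$ and $V=[v_0,v_1]$ of positive length, with $0<u_0<v_0$, whose endpoints are multiples of some $h_0>0$. Let

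$$
\mathcal D=\{(\xi,x)\in U\times V:\ \xi<x\}.
$$

Functions on $\mathcal D$ are extended by zero, and $\|\cdot\|_2$ is the norm of $L^2(\mathcal D)$. For a bounded function $w$ and two segments $Y=(\xi,x)$ and $Y'=(\xi',x')$, define

$$
k_w(Y,Y')=\mathbf 1_{\{\xi,\xi'\in U,\ x\in V,\ \xi\vee\xi'<x<x'\}}\,\big(w(\xi,x)-w(\xi',x)\big),\qquad
L_m(w)=\sum_{1\le i\ne i'\le m}k_w(Y_i,Y_{i'}).
$$

This is a weighted log-rank statistic of the kind used in [EW10, FXDG20]. We learn $w$ on the first half of the data, as in the cross U-statistics of [KR24].

The grid of mesh $h=h_02^{-j}$ cuts $\mathcal D$ into squares and half-squares. Let $S_{j,q}$ be the space of functions that are polynomial of degree at most $q$ on each of these cells. Let $(e_\nu)$ be an orthonormal basis of $S_{j,q}$ whose elements are each supported by one cell. With $m=\lfloor n/2\rfloor$, put

$$
\widehat w=\sum_\nu\frac{L_m(e_\nu)}{m(m-1)}\,e_\nu,\qquad \tau=\min\{i\ge m:\ Z_i<v_0\}.
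$$

Regard $Z_\tau,J_{\tau+1},\dots,J_n$ as a new data set, and compute $L_{n-\tau}(\widehat w)$ on it. Let $\mathrm{pv}_{j,q}$ be the p-value obtained by rearranging this data set with $\widehat w$ held fixed. If $\tau\ge n$, put $\mathrm{pv}_{j,q}=1$.

**The tests.** Fix $\alpha\in(0,1)$. The test $\varphi_n$ rejects $H_0$ when

$$
\mathrm{pv}(T_n)\le\frac\alpha2\qquad\text{or}\qquad\min_{0\le j,q\le\log_2n}\mathrm{pv}_{j,q}\le\frac{\alpha}{2(1+\log_2n)^2}.
$$

When a smoothness $s$ is known, the test $\varphi_n^{(s)}$ rejects when $\mathrm{pv}_{j,q}\le\alpha$. Here $q=\lceil s\rceil$, and $j\ge0$ is the least integer with $h_02^{-j}\le n^{-1/(2s+1)}$. Neither test uses the flow.

### 2.2 Model assumptions

The following assumptions concern the alternatives only.

**Assumption 2.1.** The sequence $(J_i)_{i\in\mathbb Z}$ is admissible, stationary and ergodic, and $Z_1^-$ has a density $\mu^-$.

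Let $H^s(M)$ be the set of functions on $U\times V$ whose partial derivatives up to order $k=\lceil s\rceil-1$ are bounded by $M$, those of order $k$ being $(s-k)$-Hölder with constant $M$.

**Assumptions 2.2.** For a fixed $M\ge1$, the class $\mathcal P_s$ consists of the laws (2) with $Z_0\le M$ that satisfy the following conditions.

- (a) The chain $(Z_i)$ has a transition density with $P(\xi|z)\le M$ for $\xi\in U$ and $z\ge0$. It has an invariant density with $\mu\ge1/M$ on $U$.
- (b) For all $z$, $\sum_{k\ge0}\|P^k(\cdot|z)-\mu\|_{\mathrm{TV}}\le M(1+z)$. For $\xi\in U$, $\mathbb E[(Z_1^-)^2\,|\,Z_0=\xi]\le M$.
- (c) For $\xi<x\le v_1$, $r(\xi,x)\le M$. On $\mathcal D$, $r(\xi,x)=\ell(x)+\eta(\xi,x)$, with $\ell$ measurable and $\eta\in H^s(M)$.

Conditions (a) and (b) are quantitative forms of the boundedness and ergodicity conditions of [AD25]. They are verified for the TCP model and its perturbations in Appendix A.4. No smoothness is required of $\ell$ or $\mu$, and $Q$ may be deterministic. The distance to the null hypothesis is

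$$
\rho(r)=\inf_{\ell}\Big(\iint_{\mathcal D}\big(r(\xi,x)-\ell(x)\big)^2\,d\xi\,dx\Big)^{1/2}.
$$

### 2.3 Main results

**Theorem 2.1.** *Assume $H_0$, let $n\ge1$, and condition on $Z_0$, on $N$, on $J_N,\dots,J_n$ and on the set $\{J_1,\dots,J_{N-1}\}$.*

*(i) The trajectory is uniformly distributed over its rearrangements.*

*(ii) The variables $a(1),\dots,a(N-1)$ determine the trajectory. They are independent, and $a(j)$ is uniform on $A_j$.*

*Moreover, for every $n\ge4$, the tests $\varphi_n$ and $\varphi_n^{(s)}$ reject with probability at most $\alpha$ under $H_0$.*

**Theorem 2.2.** *Under Assumption 2.1, if $H_0$ is false, then $\mathrm{pv}(T_n)\to0$ almost surely. In particular, $\varphi_n$ almost surely rejects for all large $n$.*

Put

$$
\rho_n(s)=n^{-s/(2s+1)},\qquad \rho_n^{\mathrm{ad}}(s)=\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{s/(2s+1)}.
$$

**Theorem 2.3.** *Let $\beta>0$ and $0<s_1\le s_2$. There are $K$ and $n_0$ such that, for all $n\ge n_0$, all $s\in[s_1,s_2]$ and all laws in $\mathcal P_s$:*

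*(i) if $\rho(r)\ge K\rho_n(s)$, then $\varphi_n^{(s)}$ rejects with probability at least $1-\beta$;*

*(ii) if $\rho(r)\ge K\rho_n^{\mathrm{ad}}(s)$, then $\varphi_n$ rejects with probability at least $1-\beta$.*

**Remark 2.1.** Almost surely, $|A_j|$ is the number of segments of the loop that cross $y_j$. This is the count in the denominator of $\widehat\lambda^\diamondsuit$. The number of rearrangements is the product of these counts. As a combinatorial identity, this is a case of the factorization of cycle counts on Ferrers boards [Dw97]; see also [DGH01].

**Remark 2.2.** After one sort, Lemma A.1 draws a uniform rearrangement in time $O(n)$. With $b$ independent draws, the Monte Carlo p-value $(1+\#\{T^*\ge T\})/(b+1)$ is still valid for every $n$, by exchangeability.

**Remark 2.3.** Theorems 2.1 and 2.2 give a converse in the spirit of [DF80]. Under Assumption 2.1, property (i) of Theorem 2.1 holds for all $n$ if and only if the sequence is the jump sequence of a PDMP.

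### 2.4 Sketch of the proof

The likelihood depends on the segments only through the number of crossings of each level, which rearrangements preserve. Since jumps go down, the lowest jump can always be deleted from a loop. This gives the product structure.

Cutting the loop at the crossings of a level produces blocks in uniformly random order, so $T_n^*$ tends to zero. Conversely, if $T_n$ tends to zero, every crossing is a regeneration time, and this forces (1).

For the rate, we use two filtrations. Ordering the jumps by height controls the rearranged statistic. Ordering them by time controls the observed one.

## 3 Optimality in the TCP model

Let $\mathbb P_0$ be the law of the TCP model started at $0$, for a fixed $\kappa\in(0,1)$.

**Theorem 3.1.** *Let $0<s_1<s_2$, and let $M$ be large enough. Let $(\psi_n)$ be any sequence of tests with $\mathbb E_0\psi_n\le\alpha$.*

*(i) For $s\in[s_1,s_2]$ and $\varepsilon>0$, there is $c>0$ such that*

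$$
\limsup_{n\to\infty}\ \inf\big\{\mathbb E\psi_n:\ \mathbb P\in\mathcal P_s,\ \rho(r)\ge c\rho_n(s)\big\}\le\alpha+\varepsilon .
$$

*(ii) There is $c>0$ such that*

$$
\limsup_{n\to\infty}\ \inf_{s\in[s_1,s_2]}\inf\big\{\mathbb E\psi_n:\ \mathbb P\in\mathcal P_s,\ \rho(r)\ge c\rho_n^{\mathrm{ad}}(s)\big\}\le\alpha .
$$

*Both statements hold with alternatives that have the kernel $Q$ of the TCP model.*

Thus validity over all PDMPs costs nothing in rate, compared with a single known null model. The factor $\log\log n$ is the usual price of adaptation in testing [S96, I00].

The rate $n^{-s/(2s+1)}$ is also the minimax rate for estimating $\lambda$ under $H_0$ [KS21]. Although $r$ has two variables, a departure from the model is detectable as soon as it exceeds a large multiple of the one-dimensional estimation rate.

## 4 Consequences for estimation and validation

### 4.1 Which estimator should be used?

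**Corollary 4.1.** *Assume $H_0$ and a known flow. For any estimator $\widehat\lambda$ and any convex loss, the average of $\widehat\lambda$ over rearrangements has no larger risk. If the quadratic risk of $\widehat\lambda$ is finite, the average has strictly smaller quadratic risk, unless $\widehat\lambda$ is almost surely invariant under rearrangements.*

*Proof.* By Theorem 2.1(i), the average is a conditional expectation. Apply Jensen's inequality. ∎

The estimators $\widehat\lambda^\diamondsuit$ and $\widehat\lambda^\clubsuit$ are invariant. The estimator $\widehat\lambda^\spadesuit$ also uses the pairing of each post-jump location with the next pre-jump location. Under $H_0$, and given the jumps, this pairing is pure noise. Every aggregate of the three estimators, as suggested in [AD25, Section 5], is therefore matched or improved by a function of the unordered jumps. The pairing is useful for checking the model.

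### 4.2 What does the invariant distribution validate?

In [AD25, Section 4.4], the observed size distribution is compared with the invariant distribution of the fitted PDMP. The following analogue of Gyöngy's mimicking theorem [G86] shows that, for the formula $\mu^-/D$, this comparison cannot reveal memory.

**Proposition 4.1.** *Under Assumption 2.1, let $Q$ be the conditional law of $Z_1$ given $Z_1^-$. Let $\ell=\mu^-/D$, with $\ell=0$ where $D=0$, and suppose that $\ell$ is locally integrable on $\mathbb R_+$. Then the PDMP $(\ell,Q)$ started from $\mu$ has a stationary jump sequence, with the same law of $J_1$ and the same function $D$ as the original sequence.*

*Proof.* By Lemma A.3, $\mu^-=\ell D$ almost everywhere. Hence

$$
D(x)=\mathbb P(Z_0\le x)-\mathbb P(Z_1^-\le x)=\mu([0,x])-\int_0^x\ell D .
$$

By Gronwall's lemma, the only bounded solution is $D(x)=\int_{[0,x]}\exp(-\int_\xi^x\ell)\,\mu(d\xi)$. The right-hand side is the crossing probability of the PDMP. Multiplying by $\ell(x)$ shows that its first pre-jump location has density $\mu^-$. Finally, $\mu^-Q=\mu$. ∎

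For a given flow, the mean occupation density per segment is $D/\Delta$. The two processes thus have the same continuous-time size distribution, whether or not the first one is Markov.

### 4.3 Dimension two and higher

Let $d\ge2$. On $\mathbb R_+\times\mathbb R^{d-1}$, consider the flow $\Phi(t|(x,w))=(x+t,w)$ and a fixed initial state $(z_0,w_0)$. The $i$-th jump goes from $(y_i,w_{i-1})$ to $(z_i,w_i)$. The data $(y_i,z_i,w_i)_{i\le n}$ range over the open set $\Omega_n$ defined by $z_{i-1}<y_i$ and $0<z_i<y_i$. The next result is an elementary instance of the phenomenon in [SP20].

**Proposition 4.2.** *Suppose that a test $\psi:\Omega_n\to[0,1]$ has level $\alpha$ for every PDMP with this flow whose kernel has a density and decreases the first coordinate. Then $\psi\le\alpha$ almost everywhere. Its power is thus at most $\alpha$ against every alternative with a density.*

*Proof.* Take a closed cube $\prod_i(I_i\times I_i'\times B_i)\subset\Omega_n$ such that $B_0=\{w_0\},B_1,\dots,B_n$ are disjoint. For $w\in B_{i-1}$, let $\lambda(x,w)$ be $0$ below $I_i$ and $1/(\max I_i-x)$ in the interior of $I_i$. On $I_i\times B_{i-1}$, let $Q$ be uniform on $I_i'\times B_i$. Complete $\lambda$ and $Q$ arbitrarily.

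The data of this PDMP are uniform on the cube, so $\psi$ has mean at most $\alpha$ there. All small cubes around almost every point are of this form. Lebesgue's differentiation theorem concludes. ∎

## 5 Concluding remarks

In dimension one, the two formulas compared in [AD25] have complementary roles. If the model holds, the unordered jumps carry all the information about it. Their order provides a test of the model that is exact, consistent against all the alternatives of Assumption 2.1, and rate optimal against smooth dependence on the last post-jump location.

Three limits should be stated. The jump locations are assumed to be observed without error. The separation rates are sharp only up to constants, and longer memory is covered by consistency alone. Finally, this paper contains no numerical study, so it makes no claim about the outcome of the test on the *E. coli* data.

## A Proof of the main results

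### A.1 The law of the trajectory given its jumps

The two lemmas below hold for any admissible data with distinct pre-jump locations. Call a cyclic order of labels admissible if $z_i<y_j$ whenever $j$ immediately follows $i$. Cutting the loop after its closing jump identifies the admissible cyclic orders of $\{1,\dots,N\}$ with the rearrangements.

**Lemma A.1.** *The map $(a(j))_{j<N}$ is a bijection from the admissible cyclic orders onto $\prod_{j<N}A_j$. Its inverse starts from the cycle $(N)$ and inserts $j=N-1,\dots,1$ in turn, each immediately after $a(j)$.*

*Proof.* This insertion is a bijection between all cyclic orders and all families with $a(j)>j$. The cycle $(N)$ is admissible because $z_N<y_N$.

Suppose that $j$ is inserted between $i$ and $k$, both larger than $j$ and possibly equal. The condition $z_j<y_k$ is automatic, since $z_j<y_j<y_k$. The condition $z_i<y_j$ implies the former condition $z_i<y_k$. So the new cycle is admissible if and only if the old one is admissible and $i\in A_j$. Induction concludes. ∎

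Let $b(j)$ be the label immediately before $j$ in the loop, so that the segment ending at $y_j$ is $(z_{b(j)},y_j)$. Put

$$
O_j=\{i:\ z_i<y_j\}\setminus\{b(1),\dots,b(j-1)\}.
$$

**Lemma A.2.** *For $j<N$, the set $O_j$ is a function of $a(1),\dots,a(j-1)$ and has $|A_j|+1$ elements. Under $\mathbb P^*$, given these variables, $b(j)$ is uniform on $O_j\setminus\{o_j\}$, where $o_j\in O_j$ is determined by them.*

*Proof.* The arrows $b(k)\to k$, for $k<j$, split the labels into paths. Each path begins with a label $i\ge j$, followed by labels smaller than $j$. The last elements of the paths are exactly the labels outside $\{b(1),\dots,b(j-1)\}$. Moreover, $b(j)$ is the last element of the path beginning with $a(j)$. By induction, the paths are determined by $a(1),\dots,a(j-1)$.

The last element $t$ of the path beginning with $i$ satisfies $z_t<y_j$ if and only if $z_i<y_j$. This is clear if $t=i$. Otherwise both inequalities hold: $z_t<y_t<y_j$, and $z_i<y_k<y_j$ for the second element $k$ of the path.

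Thus $O_j$ consists of the last elements of the paths beginning in $A_j\cup\{j\}$. Let $o_j$ be the last element of the path beginning with $j$, and apply Lemma A.1. ∎

*Proof of Theorem 2.1.* Condition on $Z_0$. By (1), the law of $(J_1,\dots,J_n)$ has a density with respect to the $n$-fold product of $dy\,Q(dz|y)$. The pre-jump locations are therefore almost surely distinct. The density vanishes on non-admissible sequences. On admissible ones, it equals

$$
\prod_{i=1}^n\ell(Z_i^-)\,\exp\Big(-\int_0^\infty\ell(x)\Gamma_n(x)\,dx\Big),
$$

where

$$
\Gamma_n(x)=\sum_{i=1}^n\mathbf 1_{\{Z_{i-1}\le x<Z_i^-\}}=\sum_{i=0}^{n-1}\mathbf 1_{\{Z_i\le x\}}-\sum_{i=1}^n\mathbf 1_{\{Z_i^-\le x\}}.
$$

The last expression is symmetric in $J_1,\dots,J_{n-1}$. The dominating measure and the event $\{N=k\}$ are invariant under permutations of $J_1,\dots,J_{k-1}$. On this event, all the admissible orderings of these jumps thus have the same conditional probability. This proves (i), and (ii) follows from Lemma A.1.

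By (i), $\mathbb P(\mathrm{pv}(T)\le u)\le u$ for every statistic $T$ and every $u$. The same holds for $\mathrm{pv}_{j,q}$. Indeed, $\tau$ is a stopping time and, given $\mathcal F_\tau$, the function $\widehat w$ is fixed and the remaining data satisfy $H_0$. A union bound gives the level. ∎

### A.2 Consistency

Throughout this subsection, Assumption 2.1 holds. Put $\bar D(y)=\mathbb P(Z_0<y\le Z_1^-)$, which equals $D(y)$ outside a countable set.

**Lemma A.3.** *Almost surely, $\bar D(Z_1^-)>0$.*

*Proof.* Let $E=\{\bar D=0\}$. Almost surely, $(Z_0,Z_1^-]$ avoids a fixed countable dense subset of $E$, so $(Z_0,Z_1^-)$ avoids $E$. If $Z_1^-\in E$, it is then a point of $E$ that is isolated on the left. There are countably many such points, and $Z_1^-$ has a density. ∎

**The observed statistic.** Almost surely, there is a rational $x>Z_0$ with $\mathbb P(Z_1^->x)>0$. By the ergodic theorem, the indices $i$ with $Z_i^->x$ have a positive density. Hence $N/n\to1$.

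Fix $\nu=(x,p,B,B')$. If $D(x)=0$, then $I_x$ is almost surely empty, and we put $c_\nu=0$. Otherwise, let $c_\nu$ be the conditional covariance of $\mathbf 1_B(J_0,\dots,J_{1-p})$ and $\mathbf 1_{B'}(J_1)$ given $\{Z_0\le x<Z_1^-\}$. Closing the loop changes at most $p+1$ terms. So $|I_x|/n\to D(x)$ and $T_{n,\nu}\to|c_\nu|$ almost surely. Consequently,

$$
T_n\longrightarrow\sum_\nu2^{-\nu}|c_\nu|\qquad\text{almost surely.}\tag{3}
$$

**The rearranged statistic.** The number $R=|I_x|$ is the same for all rearrangements. Suppose that $R\ge1$, and cut the loop at its $R$ crossings of $x$. Each block begins with a jump from above $x$ and ends with a jump into $[0,x]$. Every cyclic order of the blocks is therefore admissible and produces the same blocks. Given the blocks, their cyclic order is thus uniform under $\mathbb P^*$.

Number the positions from a uniformly chosen block. Let $\widetilde F_k'$ be the value of $F'$ at the start of the block in position $k$, minus its mean over the blocks. The corresponding value $F_k$ depends only on the $p$ preceding blocks, and

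$$
T_{n,\nu}^*=\Big|\frac1R\sum_kF_k\widetilde F_k'\Big|.
$$

Let $R\ge4p+2$, and let $k$ and $k'$ be at cyclic distance greater than $p$. Then $F_k\widetilde F_k'F_{k'}$ depends on at most $2p+1$ positions, none of which is $k'$. The $\widetilde F'$ sum to zero and are bounded by one. So, given the blocks in these positions, the mean of $\widetilde F_{k'}'$ is at most $(2p+1)/(R-2p-1)$ in absolute value. There are at most $(2p+1)R$ other pairs $(k,k')$. Expanding the square gives

$$
\mathbb E^*(T_{n,\nu}^*)^2\le3(2p+1)/R .
$$

For smaller $R$ this bound is trivial. By dominated convergence, $\mathbb E^*T_n^*\to0$ almost surely.

By Markov's inequality, $\mathrm{pv}(T_n)\le\mathbb E^*T_n^*/T_n$. In view of (3), it remains to show that $H_0$ holds if every $c_\nu$ vanishes.

**Vanishing covariances imply $H_0$.** Let $K_\omega$ be the conditional law of $J_1$ given the past $\omega=(J_0,J_{-1},\dots)$. Put $S_\omega(x)=K_\omega(\{y>x\})$. Let $\Lambda_x$ be the law of $J_1$ given $\{Z_0\le x<Z_1^-\}$, chosen arbitrarily if $D(x)=0$. By a monotone class argument, almost surely, for all rational $x\ge Z_0$,

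$$
K_\omega=S_\omega(x)\,\Lambda_x\quad\text{on }\{y>x\}.
$$

Take an independent past $\omega'$, with last state $Z_0'$. Then

$$
\mathbf 1_{\{y>Z_0'\}}S_{\omega'}(y-)\,K_\omega(dy,dz)=\mathbf 1_{\{y>Z_0\}}S_\omega(y-)\,K_{\omega'}(dy,dz).
$$

Indeed, both sides vanish on $\{y\le Z_0\vee Z_0'\}$. For rational $x\ge Z_0\vee Z_0'$, both are equal on $\{y>x\}$ to

$$
S_\omega(x)S_{\omega'}(x)\,\Lambda_x([y,\infty)\times\mathbb R_+)\,\Lambda_x(dy,dz).
$$

Let $Q$ be the conditional law of $Z_1$ given $Z_1^-$. Integrating over $\omega'$ gives

$$
\bar D(y)\,K_\omega(dy,dz)=\mathbf 1_{\{y>Z_0\}}S_\omega(y-)\,\mu^-(y)\,dy\,Q(dz|y).
$$

By Lemma A.3, we may divide by $\bar D$. With $\ell=\mu^-/\bar D$, and $\ell=0$ where $\bar D=0$,

$$
K_\omega(dy,dz)=\mathbf 1_{\{y>Z_0\}}S_\omega(y-)\,\ell(y)\,dy\,Q(dz|y).
$$

Thus $S_\omega$ is absolutely continuous, with $S_\omega(Z_0)=1$ and $S_\omega'=-\ell S_\omega$ on $(Z_0,\infty)$. It follows that $S_\omega(y)=\exp(-\int_{Z_0}^y\ell)$ as long as $S_\omega(y)>0$. If $S_\omega$ reaches zero, the integral diverges at its first zero, so the formula holds everywhere. This is (1), and Theorem 2.2 is proved. ∎

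### A.3 Separation rate

The constants $c,C>0$ below may change from line to line. They depend only on $U,V,h_0,M,s_1,s_2,\alpha$ and $\beta$.

#### A.3.1 The rearranged statistic

**Lemma A.4.** *Consider admissible data with distinct pre-jump locations and $Z_0<v_0$. Let $w$ be bounded, and put $W=\sum_{1\le i,i'\le n}w(Z_{i-1},Z_{i'}^-)^2$. For all $t>0$,*

$$
\mathbb P^*\Big(L_n(w)^*>\sqrt{8nWt}+2n(1+2t)\|w\|_\infty\Big)\le e^{-t}.
$$

*Proof.* The segments after the $N$-th end below $v_0$, so they do not contribute. Put

$$
c_j(i',i)=\mathbf 1_{\{y_j\in V,\ z_{i'},z_i\in U\}}\big(w(z_{i'},y_j)-w(z_i,y_j)\big),\qquad f_j(i')=\sum_{i\in O_j}c_j(i',i).
$$

The segments that start below $y_j$ and end above it are those starting at $z_i$, for $i\in O_j\setminus\{b(j)\}$. Hence $L_n(w)^*=\sum_{j<N}f_j(b(j))$.

Since $c_j$ is antisymmetric, $f_j$ sums to zero over $O_j$. Also, $|f_j|\le2|A_j|\,\|w\|_\infty$ on $O_j$. By Lemma A.2, given $a(1),\dots,a(j-1)$, the $j$-th term has mean $-f_j(o_j)/|A_j|$, which is at most $2\|w\|_\infty$ in absolute value. By the Cauchy–Schwarz inequality, its conditional second moment is at most

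$$
\frac1{|A_j|}\sum_{i'\in O_j}f_j(i')^2\le\sum_{i',i\in O_j}c_j(i',i)^2\le4n\sum_{i\le N}w(z_i,y_j)^2 .
$$

The centred sum is thus a martingale with increments bounded by $\delta=2n\|w\|_\infty$ and predictable variation at most $v=4nW$. Freedman's inequality [Fr75] bounds the probability that such a martingale exceeds $x$ by $\exp(-x^2/(2v+2\delta x))$. Take $x=\sqrt{2vt}+2\delta t$, and add the conditional means. ∎

#### A.3.2 The observed statistic

Fix a law in $\mathcal P_s$. Let $\mathbb E_z$ refer to the start $Z_0=z$. Let $\pi$ be the law of $Y_1$ when $Z_0\sim\mu$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. By condition (a), $\mu\le M$ on $U$. Moreover, for $i\ge2$ and any start,

$$
\text{the law of }Y_i\text{ is at most }M^2\pi\text{ on }\{\xi\in U\}.\tag{4}
$$

**Lemma A.5.** *Let $f$ be bounded and vanish outside $\{\xi\in U\}$. Let $|c_i|\le1$ and $\bar f=f-\pi f$. Then*

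$$
\mathbb E_z\Big(\sum_{i=2}^mc_i\bar f(Y_i)\Big)^2\le C(1+z)\,m\,\|f\|_\pi^2 .
$$

*Proof.* By (4), the function $z\mapsto\mathbb E_zf(Y_2)$ is bounded by $M^2\|f\|_\pi$. Its mean under $\mu$ is $\pi f$. Condition (b) gives

$$
\Sigma(z):=\sum_{k\ge2}|\mathbb E_z\bar f(Y_k)|\le C(1+z)\|f\|_\pi .
$$

Expand the square. By (4), each term with $|i-k|\le1$ is at most $C\|f\|_\pi^2$. For fixed $i\ge2$, the Markov property gives

$$
\sum_{k\ge i+2}\big|\mathbb E_z[\bar f(Y_i)\bar f(Y_k)]\big|\le\mathbb E_z\big[|f(Y_i)|\,\Sigma(Z_i)\big]+|\pi f|\,\Sigma(z).
$$

We have $Z_i<Z_i^-$, and $f(Y_i)=0$ unless $Z_{i-1}\in U$. The Cauchy–Schwarz inequality, (4) and the moment bound in (b) therefore bound the first term by $C\|f\|_\pi^2$. Sum over $i$. ∎

Let $\theta(w)=\iint k_w\,d\pi\,d\pi$.

**Lemma A.6.** *For a start $z\le M\vee v_0$, one can write*

$$
L_m(w)=m(m-1)\theta(w)+E_m(w)+E_m'(w),
$$

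*where $E_m$ and $E_m'$ are linear in $w$, and*

$$
\mathbb E_zE_m(w)^2\le Cm^3\|w\|_2^2,\qquad|E_m'(w)|\le Cm\|w\|_\infty .
$$

*Furthermore, the variable $W$ of Lemma A.4, computed on $m$ jumps, satisfies*

$$
\mathbb E_zW\le M^2m^2\|w\|_2^2+2m\|w\|_\infty^2 .
$$

*Proof.* Put $H(Y,Y')=k_w(Y,Y')+k_w(Y',Y)$. Then

$$
L_m(w)-m(m-1)\theta(w)=\sum_{i<i'}\big(H(Y_i,Y_{i'})-2\theta(w)\big).
$$

Let $E_m'$ collect the terms with $i=1$ or $i'=i+1$, of which there are at most $2m$. Let $E_m$ collect the others.

On $U\times V$, the density of $\pi$ is at most $M^2$. The conditional mean of $1+x$ given $\xi\in U$ is bounded. Bounding $k_w(Y,Y')^2$ by $2w(\xi,x)^2+2w(\xi',x)^2$ on its support, we get

$$
\iint(1+x)\,H(Y,Y')^2\,\pi(dY)\,\pi(dY')\le C\|w\|_2^2,\qquad Y=(\xi,x).\tag{5}
$$

With $H_1(Y)=\pi H(Y,\cdot)$, write

$$
E_m=\sum_{i=2}^{m-2}\ \sum_{i'=i+2}^m\big(H(Y_i,Y_{i'})-H_1(Y_i)\big)+\sum_{i=2}^{m-2}(m-i-1)\big(H_1(Y_i)-\pi H_1\big).
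$$

By Lemma A.5 and (5), the last sum has $L^2$ norm at most $Cm^{3/2}\|w\|_2$. In the first sum, fix $i$ and apply Lemma A.5 conditionally on $\mathcal F_i$. By (4) and (5), the inner sum has second moment at most

$$
Cm\,\mathbb E_z\big[(1+Z_i^-)\,\|H(Y_i,\cdot)\|_\pi^2\big]\le Cm\|w\|_2^2 .
$$

Minkowski's inequality gives the bound on $E_m$.

Finally, given $\mathcal F_{k-1}$, the density of $Z_k$ on $U$ and the density of $Z_k^-$ on $V$ are each at most $M$. So $(Z_{i-1},Z_{i'}^-)$ has density at most $M^2$ on $U\times V$, unless $i=1$ or $i'=i-1$. This gives the bound on $W$. ∎

#### A.3.3 The signal

Let $s\le q\le\lceil s_2\rceil$ and $h=h_02^{-j}$. The cells have only two shapes. By scaling, $\dim S_{j,q}\le Ch^{-2}$, and $\|w\|_\infty\le Ch^{-1}\|w\|_2$ on $S_{j,q}$. Put

$$
w^\circ=\sum_\nu\theta(e_\nu)e_\nu,
$$

so that $\theta(w)=\langle w^\circ,w\rangle$ for $w\in S_{j,q}$.

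**Lemma A.7.** *One has $\|w^\circ\|_\infty\le C$. If $h^s\le c\rho(r)$, then $\|w^\circ\|_2\ge c\rho(r)$.*

*Proof.* Let $g=\mu G$, which lies between two positive constants on $\mathcal D$. Let $U_x=U\cap[0,x)$ and $U_0=U_{v_0}$, so that $|U_x|\ge|U_0|>0$ for $x\in V$. Symmetrizing in $(\xi,\xi')$ gives $\theta(w)=\Theta(r,w)=\Theta(\eta,w)$, where

$$
\Theta(f,w)=\frac12\int_V\iint_{U_x^2}g(\xi,x)g(\xi',x)\big(f(\xi,x)-f(\xi',x)\big)\big(w(\xi,x)-w(\xi',x)\big)\,d\xi\,d\xi'\,dx .
$$

Since $r$ is bounded, $|\theta(e_\nu)|\le C\|e_\nu\|_1\le Ch$. This proves the first claim.

The form $\Theta$ is bounded on $L^2(\mathcal D)$. The expression of a variance as a mean squared difference gives $\Theta(\eta,\eta)\ge c\rho(r)^2$.

Subtract from $\eta(\xi,x)$ its mean over $\xi\in U_0$. This operation does not change $\Theta(\eta,\cdot)$, is bounded on $L^2(\mathcal D)$, and annihilates functions of $x$. We may therefore assume that $\eta\in H^s(2M)$ and $\|\eta\|_2\le C\rho(r)$.

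Let $\bar\eta$ be the orthogonal projection of $\eta$ on $S_{j,q}$. Taylor's formula gives $\|\eta-\bar\eta\|_2\le Ch^s$. Hence

$$
C\rho(r)\,\|w^\circ\|_2\ge\langle w^\circ,\bar\eta\rangle=\Theta(\eta,\bar\eta)\ge c\rho(r)^2-C\rho(r)h^s,
$$

which proves the second claim. ∎

#### A.3.4 Proof of Theorem 2.3

Put $t_n=1$ in case (i) and $t_n=\log\log n$ in case (ii). Put $\varepsilon_n=(\sqrt{t_n}/n)^{s/(2s+1)}$. Take $q=\lceil s\rceil$, and the mesh $h$ with $\varepsilon_n^{1/s}/2<h\le\varepsilon_n^{1/s}$. For large $n$, the test uses this pair $(j,q)$, at a level $e^{-t}$ with $t\le Ct_n$.

Both $h$ and $1/(nh)$ are bounded by a negative power of $n$, uniformly in $s\in[s_1,s_2]$. Also,

$$
\frac{\sqrt{t_n}}{nh}\le2\varepsilon_n^2,\qquad\sqrt{t_n/n}=o(\varepsilon_n).\tag{6}
$$

If $\rho(r)\ge K\varepsilon_n$ and $K$ is large, Lemma A.7 gives $\|w^\circ\|_2\ge cK\varepsilon_n$.

**The first half of the data.** For $w\in S_{j,q}$,

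$$
\langle\widehat w-w^\circ,w\rangle=\frac{E_m(w)+E_m'(w)}{m(m-1)} .
$$

Lemma A.6 gives $\sum_\nu\mathbb EE_m(e_\nu)^2\le Cn^3h^{-2}$. By duality, it also gives $\sum_\nu E_m'(e_\nu)^2\le Cn^2h^{-2}$. Apply the identity to each $e_\nu$ and to $w^\circ$, and use Markov's inequality. With probability at least $1-\beta/4$,

$$
\|\widehat w\|_2\le\|w^\circ\|_2+\frac C{\sqrt n\,h},\qquad
\theta(\widehat w)\ge\|w^\circ\|_2^2-\frac C{\sqrt n}\|w^\circ\|_2-\frac Cn .\tag{7}
$$

Let $I\subset U$ and $I'\subset V$ be grid intervals. Let $n_I$, $n'_{I'}$ and $n_{II'}$ count the $i\le m$ with $Z_{i-1}\in I$, with $Z_i^-\in I'$, and with both. If $e_\nu$ is supported in $I\times I'$, then

$$
|L_m(e_\nu)|\le Ch^{-1}\big(m\,n_{II'}+n_In'_{I'}\big).
$$

Apart from the index $i=1$, the first two counts are stochastically dominated by binomial variables with success probability $Mh$. Splitting the indices by parity, the third is a sum of two counts, each dominated by a binomial variable with success probability $M^2h^2$.

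Chernoff's bound and a union bound show that, with probability tending to one, $n_I\vee n'_{I'}\le Cnh$ and $n_{II'}\le C(nh^2+\log n)$ for all $I$ and $I'$. On that event,

$$
\|\widehat w\|_\infty\le C\Big(1+\frac{\log n}{nh^2}\Big),\qquad\text{so that}\qquad\frac{t_n\|\widehat w\|_\infty}n=o(\varepsilon_n^2).\tag{8}
$$

Next, apply Lemma A.5 to $f=\mathbf 1_{\{\xi\in U_0\}}$ and $c_i=\mathbf 1_{\{m<i\le3n/4\}}$. Since $\pi f\ge|U_0|/M$, Chebyshev's inequality gives $\mathbb P(\tau>3n/4)\le C/n$.

**The second half of the data.** Condition on $\mathcal F_\tau$, and suppose that $n'=n-\tau\ge n/4$. Let $L$ and $W$ be computed on the remaining data, with the weight $\widehat w$. By Lemma A.6, with conditional probability at least $1-\beta/4$,

$$
L\ge n'(n'-1)\theta(\widehat w)-C\big(n^{3/2}\|\widehat w\|_2+n\|\widehat w\|_\infty\big),\qquad
W\le C\big(n^2\|\widehat w\|_2^2+n\|\widehat w\|_\infty^2\big).
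$$

By Lemma A.4, we then have $\mathrm{pv}_{j,q}\le e^{-t}$ as soon as

$$
\theta(\widehat w)>C\Big(\sqrt{t_n/n}\,\|\widehat w\|_2+\frac{t_n\|\widehat w\|_\infty}n\Big).
$$

By (6), (7) and (8), this holds if $\|w^\circ\|_2^2>C(\varepsilon_n\|w^\circ\|_2+\varepsilon_n^2)$. The constant $C$ does not depend on $K$, so this is the case for $K$ large. For large $n$, the exceptional events have total probability at most $\beta$. ∎

### A.4 Lower bound

We reduce the trajectory to an independent sample, and then use the multiscale mixture argument of [S96, I00].

#### A.4.1 The alternatives

In the TCP model, the conditional densities of $Z_1^-$ and $Z_1$ given $Z_0=z$ are

$$
R_0(x|z)=x\,e^{(z^2-x^2)/2}\,\mathbf 1_{\{x>z\}},\qquad P_0(\xi|z)=\kappa^{-1}R_0(\xi/\kappa|z).
$$

In particular, $P_0(\xi|z)\le\xi/\kappa^2$. Choose small compact intervals $U'\subset U$ and $V'\subset V$ such that

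$$
\max U'<\min V',\qquad U'\cap\kappa V'=\emptyset,\qquad|U'|\,u_1\le\kappa^2 .
$$

Let $f_0$ be the density on $V'$ proportional to $xe^{-x^2/2}$. Let $F_1$ and $F_2$ be the distribution functions of the uniform law on $U'$ and of $f_0$.

Let $\chi$ be a compactly supported orthonormal wavelet of class $C^{\lceil s_2\rceil+1}$ [Db92]. At a large level $j$, between $2^{j-1}$ and $2^j$ of the functions $\chi_{jk}=2^{j/2}\chi(2^j\cdot-k)$ are supported in $(0,1)$. Summing over these, with signs $\sigma_{kk'}=\pm1$, put

$$
u(\xi,x)=a_j2^{-j}\sum_{k,k'}\sigma_{kk'}\,\chi_{jk}(F_1(\xi))\,\chi_{jk'}(F_2(x)),\qquad a_j=c_02^{-js},\quad 0<c_0\le1 .
$$

Then $\|u\|_\infty\le Ca_j\le1/2$ for large $j$, and $\int u(\xi,x)f_0(x)\,dx=0$. Let $\mathbb P_u$ be the law under which $Z_0=0$, $Z_i=\kappa Z_i^-$, and $Z_i^-$ has conditional density $R_0(x|\xi)(1+u(\xi,x))$ given $Z_{i-1}=\xi$.

**Condition (c) and the distance.** The law $\mathbb P_u$ is of the form (2), with

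$$
r=x\,\frac{1+u}{1+v},\qquad v(\xi,x)=e^{x^2/2}\int_x^\infty ye^{-y^2/2}u(\xi,y)\,dy .
$$

The primitive of $\chi$ has compact support. So $v$ is supported in $U'\times V'$, and $\|v\|_\infty\le C2^{-j}a_j$. For $k\le\lceil s_2\rceil+1$, the derivatives of order $k$ of $u$ and $v$ are bounded by $Ca_j2^{jk}$. The same is true of $\eta=r-x=x(u-v)/(1+v)$. By interpolation, $\eta\in H^s(Cc_0)$. Moreover, $r\le3x$, so (c) holds.

Since $\int u\,d\xi=0$, the function $xu$ is orthogonal in $L^2(\mathcal D)$ to all functions of $x$. Also, $\eta-xu=-xv(1+u)/(1+v)$. For large $j$, therefore,

$$
\rho(r)\ge\|xu\|_2-C2^{-j}a_j\ge ca_j .
$$

**Conditions (a) and (b).** Under $\mathbb P_u$,

$$
\tfrac12P_0(\xi|0)\,\mathbf 1_{\{\xi>\kappa z\}}\le P(\xi|z)\le\tfrac32P_0(\xi|z),\qquad\mathbb E_zZ_1\le\kappa z+C .
$$

The upper bound gives the density bound in (a) and the moment bound in (b).

We use Harris' theorem in the form of [HM11, Theorems 1.2 and 1.3]. A drift inequality of this type, together with a minorization on $[0,z_*]$ for $z_*$ large enough, implies

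$$
\|P^k(\cdot|z)-\mu\|_{\mathrm{TV}}\le C\gamma^k(1+z),\qquad\gamma<1 .
$$

The constants depend only on those in the drift and the minorization. The lower bound on $P$ provides the minorization uniformly in $u$, so (b) holds.

The drift also gives $\mu([0,z_*])\ge1/2$ for a fixed large $z_*$. Furthermore,

$$
\mu(\xi)\ge\tfrac12P_0(\xi|0)\,\mu([0,\xi/\kappa)).
$$

A lower bound on $\mu([0,z])$ thus yields one on $\mu([0,\sqrt\kappa\,z])$. After a fixed number of iterations, $\mu([0,u_0])\ge c$, and hence $\mu\ge c$ on $U$. So $\mathbb P_u\in\mathcal P_s$ for $M$ large enough.

#### A.4.2 Reduction to an independent sample

Let $(\xi_i,x_i)_{i\le n}$ be independent, with density $1+u$ with respect to the product of the uniform law on $U'$ and $f_0$. Each $\xi_i$ is uniform. Starting from $Z_0=0$, and given $Z_{i-1}=z$, proceed as follows.

1. With probability $|U'|P_0(\xi_i|z)$, which is at most one, put $y_i=\xi_i/\kappa$. Otherwise, draw $y_i$ from $R_0(\cdot|z)$ conditioned on $\kappa y_i\notin U'$.
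2. If $z\in U'$ and $y_i\in V'$, put $Z_i^-=x_{i-1}$. Otherwise, put $Z_i^-=y_i$. In both cases, put $Z_i=\kappa Z_i^-$.

After step 1, $y_i$ has density $R_0(\cdot|z)$. Because $U'\cap\kappa V'=\emptyset$, the event $Z_{i-1}\in U'$ forces $Z_{i-1}=\xi_{i-1}$. The variable $x_{i-1}$ has not been used before step $i$, so it then has conditional density $f_0\,(1+u(z,\cdot))$. Finally, $R_0(x|z)=R_0(V'|z)f_0(x)$ on $U'\times V'$.

The resulting trajectory therefore has law $\mathbb P_u$. The construction does not involve $u$, and it gives $\mathbb P_0$ when $u=0$. Every test on the trajectory is thus a randomized test on the independent sample, with the same rejection probabilities.

#### A.4.3 Proof of Theorem 3.1

Choose $j$ uniformly in a finite set $\mathcal J$, and choose the signs independently and uniformly. Let $\mathsf X$ be the chi-square divergence of the resulting mixture of sample laws from the null sample law. For two independent choices $u$ and $u'$,

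$$
1+\mathsf X=\mathbb E\big(1+\langle u,u'\rangle\big)^n\le\mathbb E\,e^{n\langle u,u'\rangle},
$$

where the inner product refers to the null law of $(\xi_1,x_1)$. Different levels are orthogonal. At a common level $j$, the last expectation is at most

$$
\cosh\big(na_j^24^{-j}\big)^{4^j}\le\exp\big(n^2a_j^44^{-j}/2\big).
$$

Consequently,

$$
\mathsf X\le\frac1{|\mathcal J|}\max_{j\in\mathcal J}\Big(e^{n^2a_j^44^{-j}/2}-1\Big).
$$

The average power of $\psi_n$ under the mixture is at most $\alpha+\sqrt{\mathsf X}$.

For (i), take the single level with $n^{1/(2s+1)}\le2^j<2n^{1/(2s+1)}$. Then $\rho(r)\ge c\,c_0\,\rho_n(s)$ and $\mathsf X\le e^{c_0^4/2}-1$. The latter is at most $\varepsilon^2$ for $c_0$ small.

For (ii), let $\mathcal J$ be the set of integers $j$ such that

$$
2^j=\Big(\frac n{\sqrt{\log\log n}}\Big)^{1/(2s+1)}\quad\text{for some }s=s(j)\in[s_1,s_2].
$$

Then $|\mathcal J|\ge c\log n$. At level $j$, use the smoothness $s(j)$ and $c_0=1$. This gives $a_j=\rho_n^{\mathrm{ad}}(s(j))$ and $n^2a_j^44^{-j}=\log\log n$. Hence $\rho(r)\ge c\rho_n^{\mathrm{ad}}(s(j))$ and $\mathsf X\le C(\log n)^{-1/2}\to0$. ∎
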